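# THE CENTRAL LIMIT PROBLEM FOR SPACINGS AND RESIDUALS UNDER FINITE FISHER INFORMATION

Claude

*Autonomous unpublished manuscript*

Call a statistic *local* if it is a sum of arbitrary Borel functions, each of $o(n)$ consecutive order statistics. We reduce the limit theory of all local statistics of the spacings $X_i/\bar X$ of a renewal process, and of studentized residuals, to that of the independent sample. The parent law is assumed to have finite Fisher information and a finite second moment (fourth, for residuals). A local statistic of the standardized sample, with values in any separable Banach space, is bounded in probability if and only if the same statistic of the independent sample is so after a linear function of the fitted moments is subtracted. In finite dimensions we give a formula for its limit law. It follows that Darling's sums $\sum h_n(X_i/\bar X)$ have exactly the infinitely divisible laws as limits, with necessary and sufficient conditions for convergence to each. The reduction fails whenever the Fisher information is infinite and the fitted moments have a nonsingular covariance matrix.

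*Key words and phrases.* Ordered spacings, renewal process, infinitely divisible law, contiguity, Donsker class.

## I. STANDARDIZED SAMPLES

**1. Introduction.** Let $X=(X_1,\dots,X_n)$, $n\ge3$, have independent coordinates with df $F$. We consider two standardized versions $D=(D_1,\dots,D_n)$ of $X$.

*Case S (spacings).* The sample space is $(0,\infty)$, $EX_1=1$ and $D_i=X_i/\bar X$. Put $k=1$, $\psi(x)=x-1$ and $v(x)=x$.

*Case R (residuals).* The sample space is $\mathbb R$, $EX_1=0$, $EX_1^2=1$ and $D_i=(X_i-\bar X)/S$, where $nS^2=\sum(X_i-\bar X)^2$ (and $D=0$ if $S=0$). Put $k=2$, $\psi(x)=(x,(x^2-1)/2)^\top$ and $v(x)=(1,x)^\top$.

The normalizations of $F$ do not affect the law of $D$. In Case S with $F$ exponential, $D/n$ is the vector of uniform spacings.

Write $x_{(1)}\le\dots\le x_{(n)}$ for the ordered coordinates of $x$. A sequence of statistics is *local* if

$$T_n(x)=\sum_{i=1}^{n-w}h_{ni}(x_{(i)},\dots,x_{(i+w)}),\qquad 1\le w=w_n=o(n), \tag{1}$$

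where the $h_{ni}$ are Borel maps into a separable Banach space $B_n$. Nothing else is asked of the $h_{ni}$, so centering and scaling constants may be absorbed in them. The statistics $\sum c_{ni}h(D_{(i)})$ of Shorack (1972) are local. So are sums of functions of differences of order statistics, and the values of a weighted empirical or quantile process on any finite set.

CONDITION 1. $E|\psi(X_1)|^2<\infty$. The df $F$ has a locally absolutely continuous density $f$ on the sample space, and the score $\ell=-(vf)'/f$ satisfies $E|\ell(X_1)|^2<\infty$.

In Case S this asks for finite variance and finite Fisher information for scale. Put

$$s(x)=n^{-1/2}\sum\psi(x_i),\qquad Z_n=s(X),\qquad \Delta_n=n^{-1/2}\sum\ell(X_i),\qquad I=E\ell\ell^\top .$$

Then $s(D)=0$, and integration by parts gives

$$E\ell=0,\qquad E\psi\ell^\top=\text{the identity matrix}. \tag{2}$$

In particular $I$ and $E\psi\psi^\top$ are nonsingular.

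The main results are Theorems 1 and 2, both under Condition 1. Theorem 1 says that $T_n(D)=O_p(1)$ if and only if $T_n(X)-b_nZ_n=O_p(1)$ for some nonrandom linear maps $b_n$. Theorem 2 finds the limit law of a finite dimensional $T_n(D)$ from the joint limit law of $T_n(X)-b_nZ_n$, $Z_n$ and $\Delta_n$. For general local statistics this is a reduction to the independent case. In Part II it gives an explicit solution of the central limit problem for $\sum h_n(D_i)$ (Theorem 3), and a characterization of the countable classes of functions over which the spacings process converges (Theorem 4). Theorem 5 shows that finite Fisher information is necessary.

The closest earlier result is that of Le Cam (1958). For exponential $F$ and sums $\sum h_n(D_i)$, he deduced convergence from joint convergence of $\sum h_n(X_i)$ and $Z_n$. Holst (1981) extended the method to exponential families. We know of no earlier converse to Le Cam's theorem, and of no version for arbitrary rank-dependent terms or general $F$. For sampling from a finite population, necessary and sufficient conditions were found by Hájek (1960).

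Three of our tools have known origins. Setting aside a fraction of the sample in order to smooth $Z_n$ is Le Cam's device. The use of his third lemma in Section 4 resembles that of Andreou and Werker (2012), who work with a discretized estimator. Lemma 4 combines the stability argument of Hyers (1941) with the self-correction argument of Blum, Luby and Rubinfeld (1993).

Throughout, $n$ may run through a subsequence, and the index $n$ is often omitted.

**2. Blocks of order statistics.** Condition 1 is in force in Sections 2–7. For $t\in\mathbb R^k$ let

$$g_t(x)=(1+n^{-1/2}t)x\quad\text{(Case S)},\qquad g_t(x)=n^{-1/2}t_1+(1+2n^{-1/2}t_2-t_1^2/n)^{1/2}x\quad\text{(Case R)}.$$

If the slope is not a positive number, let $g_t$ be the identity instead. For fixed $t$ this happens for only finitely many $n$, and a.s. it does not happen at $t=Z_n$. Apart from this exception, with $g_t$ acting coordinatewise,

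$$\psi(g_tx)=n^{-1/2}t+M_t\psi(x),\qquad s(g_tx)=t+M_ts(x), \tag{3}$$

where the matrix $M_t$ tends to the identity as $n\to\infty$. Also $D=g_{Z_n}^{-1}X$.

Let $P_t$ be the law of $g_t^{-1}X$. Under Condition 1 the scale or location-scale family of $f$ is differentiable in quadratic mean. Hence for each $t$ the sequences $P_t$ and $P_0$ are mutually contiguous, and

$$\log(dP_t/dP_0)(X)=-t^\top\Delta_n-\tfrac12t^\top It+o_p(1); \tag{4}$$

see Hájek (1972) and van der Vaart (1998, Chapters 6 and 7).

Let $N$ be a standard normal vector in $\mathbb R^k$, independent of $X$, and put

$$Y_r=g_{Z_n-rN}^{-1}X\qquad(r\ge0).$$

A *block* is a sequence $J$ of intervals of ranks whose endpoints, divided by $n$, tend to limits $\alpha<\beta$ in $[0,1]$. Let $x^J$ be the vector of those $x_{(i)}$ with $i\notin J$, and let $s_J(x)=n^{-1/2}\sum_{i\in J}\psi(x_{(i)})$.

LEMMA 1. *For every block $J$ there is a nonsingular matrix $V$ such that the conditional law of $s_J(X)-E(s_J(X)\mid X^J)$ given $X^J$ tends to $N(0,V)$ in total variation, in probability.*

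PROOF. Given $X^J$, the missing values are the ordered values of an independent sample from $F$ restricted to an interval $(a,b)$. Here $F(a)\to_p\alpha$ and $F(b)\to_p\beta$. It suffices to treat nonrandom $a_n,b_n$ with $F(a_n)\to\alpha$ and $F(b_n)\to\beta$. Let $\mu_n$ be the conditional law in question. The restricted densities converge a.e. and are bounded by a multiple of $f$. By Lindeberg's theorem $\mu_n\to N(0,V)$ weakly, where

$$V=(\beta-\alpha)\operatorname{Cov}(\psi(X_1)\mid\alpha<F(X_1)<\beta).$$

Since $f$ is continuous, the restricted densities are bounded below on a fixed interval for large $n$. The map $(x_1,\dots,x_k)\mapsto\sum\psi(x_l)$ has nonzero Jacobian where the $x_l$ are distinct. So $V$ is nonsingular, and the law of a sum of $k$ terms $\psi(X_i)$ dominates a fixed multiple of the uniform law on a fixed cube.

Take the terms in groups of $k$, and decide by independent coin tosses which groups are drawn from this uniform component. Except with probability $o(1)$, at least $cn$ are. The coordinates of their sum are independent and unimodal, with densities $O(n^{-1/2})$. Translating $\mu_n$ by $u$ therefore changes it by at most $C|u|+o(1)$ in total variation, uniformly in $u$. Thus $\mu_n$ is within $C'\varepsilon+o(1)$ of the law obtained by adding an independent $\varepsilon N$. The latter law converges in total variation, by Scheffé's theorem. Let $\varepsilon\downarrow0$. □

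LEMMA 2. *Let $J$ be a block.*

(a) *The laws of $(D^J,Z_n)$ and $(X^J,N)$ are mutually contiguous.*

(b) *If $r_n\to0$, the total variation distance between the laws of $D^J$ and $Y_{r_n}^J$ tends to $0$.*

PROOF. Let $W=E(Z_n\mid X^J)$, which is bounded in $L^2$. By Lemma 1 the law of $(X^J,Z_n)$ is within $o(1)$ in total variation of that of $(X^J,W+V^{1/2}N)$. The log likelihood ratio of the latter to the law of $(X^J,N)$ is $O_p(1)$ under both. Hence $(X^J,Z_n)$ and $(X^J,N)$ are mutually contiguous.

Apply the map $(x,t)\mapsto(g_t^{-1}x,t)$, which preserves ranks. We find that $(D^J,Z_n)$ and $(g_N^{-1}X^J,N)$ are mutually contiguous. So are $(g_N^{-1}X,N)$ and $(X,N)$. Indeed, suppose the probabilities of a sequence of sets tend to $0$ under one of these laws. Along a further subsequence of any subsequence, the probabilities of their $t$-sections tend to $0$ for a.e. $t$. Now use the mutual contiguity of $P_t$ and $P_0$, and dominated convergence. This proves (a).

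Lemma 1 also shows that the laws of $(X^J,Z_n)$ and $(X^J,Z_n-r_nN)$ are within $o(1)$ in total variation. The same map gives (b). □

**3. The main theorem on boundedness in probability.** Random elements in this section take values in complete separable metric spaces, which may depend on $n$.

LEMMA 3. (a) *If $V_n$ and $W_n$ are independent and $u_n(V_n,W_n)=O_p(1)$, then $u_n(V_n,y_n)=O_p(1)$ for some nonrandom $y_n$.*

(b) *If $U_n$ and $U_n'$ are conditionally independent given $V_n$ and $U_n-U_n'=O_p(1)$, then $U_n=m_n(V_n)+O_p(1)$ for some Borel maps $m_n$.*

*Both statements hold with $o_p$ in place of $O_p$.*

PROOF. A sequence $U_n$ is $O_p(1)$ if and only if

$$\sup_nE\Phi(\|U_n\|)<\infty\quad\text{for some nondecreasing unbounded }\Phi\ge0. \tag{5}$$

So (a) follows from Fubini's theorem. For (b), realize $U_n'$ as a Borel function of $V_n$ and of a uniform variable independent of $(U_n,V_n)$, and apply (a). Finally, a sequence is $o_p(1)$ if and only if its product with some $\lambda_n\to\infty$ is $O_p(1)$. □

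LEMMA 4. *Let $\xi,\eta$ be independent nonsingular normal vectors in $\mathbb R^k$. Suppose that Borel maps $u_{1n},u_{2n},u_{3n}:\mathbb R^k\to B_n$ satisfy*

$$u_{3n}(\xi+\eta)-u_{1n}(\xi)-u_{2n}(\eta)=O_p(1).$$

*Then there are linear maps $b_n:\mathbb R^k\to B_n$ and vectors $c_n,c_n'$ with*

$$u_{1n}(\xi)=b_n\xi+c_n+O_p(1),\qquad u_{2n}(\eta)=b_n\eta+c_n'+O_p(1).$$

PROOF. Let $C_L=[-L,L]^k$. Fix $L\ge1$ and $0<\delta\le(4L)^{-k}/4$. There is a $K$, free of $n$, such that $\|u_3(x+y)-u_1(x)-u_2(y)\|\le K$ on $C_{5L}^2$ off a set of Lebesgue measure at most $\delta$.

Let $z\in C_{2L}$, and compare the points $(x+z,y)$ and $(x,y+z)$. We see that $u_1(x+z)-u_1(x)$ is within $2K$ of $u_2(y+z)-u_2(y)$ on $C_{3L}^2$, off a set of measure at most $2\delta$. Fixing a suitable $y$, we obtain for *every* $z\in C_{2L}$ a vector $a(z)$ such that

$$\|u_1(x+z)-u_1(x)-a(z)\|\le2K\quad\text{for }x\in C_{3L}\text{ off a set of measure at most }\delta. \tag{6}$$

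If $z,z',z+z'\in C_{2L}$, some $x\in C_L$ satisfies (6) for $z$ and for $z+z'$, while $x+z$ satisfies it for $z'$. Hence

$$\|a(z+z')-a(z)-a(z')\|\le6K. \tag{7}$$

For each $n$, the function $u_1$ is bounded on $C_{3L}$ off a set of measure $\delta$. By (6), $a$ is then bounded on $C_{2L}$ for each $n$.

Let $b$ be the linear map that agrees with $a$ at $2Le_1,\dots,2Le_k$, where the $e_l$ are the unit vectors. Let $M<\infty$ be the supremum of $\|a-b\|$ on the segment from $0$ to $2Le_l$. On the first half of the segment, (7) with $z'=z$ gives $\|a-b\|\le M/2+3K$. On the second half, (7) with $z'=2Le_l-z$ then gives $\|a-b\|\le M/2+9K$. So $M\le18K$. Further uses of (7) bound $\|a-b\|$ by $30K$ on the opposite segment and by $36kK$ on $C_{2L}$. By (6),

$$\|u_1(x')-u_1(x)-b(x'-x)\|\le38kK\quad\text{on }C_L^2\text{ off a set of measure at most }(4L)^k\delta. \tag{8}$$

The map $b$ depends on $L$ and $\delta$. Let $b^0$ be the one obtained from $L=1$ and $\delta=4^{-k-1}$. For any other choice, (8) bounds $\|(b-b^0)(x'-x)\|$, uniformly in $n$, on $C_1^2$ off a set of measure at most $\frac12$. The set of $z\in C_2$ where $\|(b-b^0)z\|$ obeys this bound is convex and symmetric, with measure at least $1$. It contains a ball about $0$ whose radius depends only on $k$. Thus $\|b-b^0\|$ is bounded in $n$.

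Hence (8) holds with $b^0$ in place of $b$ and with a larger constant. Since $L$ may be large and $\delta$ small, $u_1(\xi')-u_1(\xi)-b^0(\xi'-\xi)=O_p(1)$ for an independent copy $\xi'$ of $\xi$. Lemma 3(a) gives the assertion about $u_1$.

It now follows that $u_2(\eta)-b^0\eta$ is within $O_p(1)$ of a function of $\xi+\eta$. The law of $(\eta,\xi+\eta)$ is equivalent to the product of its marginals, so Lemma 3(a) gives the assertion about $u_2$. □

We next cut a local statistic into pieces. For an integer $m$ let

$$J_j=\{i:(j-1)n/m+w<i\le jn/m\},\qquad 1\le j\le m. \tag{9}$$

The ranks in no $J_j$ form runs of length $w$, which we call *separators*. Let $Q(x)$ be the vector of the $x_{(i)}$ with these ranks. For large $n$, each term of (1) involves exactly one block. Let $T_j$ be the sum of the terms that involve $J_j$, and write $s_j=s_{J_j}$. Then $T=\sum T_j$, and $s-\sum s_j$ is a function of $Q$. Given $Q(X)$, the $m$ blocks of order statistics of $X$ are independent.

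THEOREM 1 (*Comparison with the independent sample*). *Suppose Condition 1 holds, and let $T_n$ be local with values in separable Banach spaces $B_n$. Then $T_n(D)=O_p(1)$ if and only if there are nonrandom linear maps $b_n:\mathbb R^k\to B_n$ such that*

$$T_n(X)-b_nZ_n=O_p(1).$$

*The same equivalence holds with $o_p(1)$ on both sides.*

PROOF. The last sentence follows from the rest on multiplying by constants $\lambda_n\to\infty$. Use (9) with $m=3$. For given $b$, consider the assertion that, for some Borel maps $c_j$,

$$T_j(X)-b\,s_j(X)=c_j(Q(X))+O_p(1),\qquad j=1,2,3. \tag{10}$$

*Step 1: it suffices to prove (10).* Each relation in (10) omits a whole block, so by Lemma 2(a) it holds at $D$ as well. Summing, we find a function $c$ such that

$$T(x)-b\,s(x)=c(Q(x))+O_p(1)\quad\text{both for }x=X\text{ and for }x=D.$$

By Lemma 2(a) again, $c(Q(X))=O_p(1)$ if and only if $c(Q(D))=O_p(1)$. Since $s(D)=0$, it follows under (10) that $T(D)=O_p(1)$ if and only if $T(X)-bZ_n=O_p(1)$.

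If $T(X)-bZ_n=O_p(1)$, then (10) follows from conditional independence and Lemma 3(b). This proves one direction. From now on suppose $T(D)=O_p(1)$. We must find $b$ satisfying (10).

*Step 2: each piece is nearly a function of its total and of $Q$.* Let $A\subset\{1,2,3\}$ have one or two elements. Write $T_A=\sum_{j\in A}T_j$, and define $s_A$ likewise. Conditioning on $(Q(X),s_A(X),Z_n)$ is the same as conditioning on $(Q(X),s_A(X),s_{A^c}(X))$. This leaves the blocks in $A$ independent of the others, and it fixes $g_{Z_n}$. So $T_A(D)$ and $T_{A^c}(D)$ are conditionally independent.

By (3), the conditioning variables are functions of $(Q(D),s_A(D),Z_n)$. Lemma 3(b) gives

$$T_A(D)=m(Q(D),s_A(D),Z_n)+O_p(1)$$

for a Borel map $m$. This relation omits a block. By Lemma 2(a) we may replace $(D,Z_n)$ in it by $(X,N)$, and by Lemma 3(a) we may then fix $N$.

For the rest of the proof all statistics are evaluated at $X$. Put $\xi_j=s_j-E(s_j\mid Q)$. We have shown that, for suitable Borel maps $m_A$,

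$$T_A=m_A\Big(Q,\sum_{j\in A}\xi_j\Big)+O_p(1). \tag{11}$$

*Step 3: the three pieces have a common slope.* Given $Q$, draw $k$ further independent copies of each block. Let them yield $(T_j^l,\xi_j^l)$, $1\le l\le k$. Define random linear maps $R_j:\mathbb R^k\to B_n$ by

$$R_j(\xi_j^l-\xi_j)=T_j^l-T_j,\qquad 1\le l\le k.$$

By Lemma 1 the matrix with columns $\xi_j^l-\xi_j$ is $O_p(1)$, and with probability tending to $1$ it has an inverse, which is also $O_p(1)$. Put $R_j=0$ when it is singular. We claim that

$$R_1-R_j=O_p(1),\qquad j=2,3. \tag{12}$$

Otherwise there are $\varepsilon>0$ and $K_n\to\infty$ with $P(\|R_1-R_j\|>K_n)\ge2\varepsilon$ along a subsequence. The values of $Q$ for which the conditional probability of this event is at least $\varepsilon$ then have probability at least $\varepsilon$. By (5), Markov's inequality and Lemma 1, we can choose values $q_n$ among them such that, conditionally on $Q=q_n$:

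(i) the errors in (11) for $A=\{1\},\{j\},\{1,j\}$ are $O_p(1)$;

(ii) the independent vectors $\xi_1,\xi_j$ tend in total variation to nonsingular normal vectors.

Lemma 4 applies to the three maps $m_A(q_n,\cdot)$. Conditionally on $Q=q_n$, it gives $T_1=b'\xi_1+c+O_p(1)$ and $T_j=b'\xi_j+c'+O_p(1)$ with a common $b'$. The same relations hold for the copies. So $R_1$ and $R_j$ are both $b'+O_p(1)$, contrary to the choice of $q_n$. This proves (12).

*Step 4: the slope is nonrandom.* Let $i=\lfloor n/3\rfloor+w$ and $i'=\lfloor2n/3\rfloor+1$. By the Markov property of order statistics, $R_1$ and $R_3$ are conditionally independent given $(X_{(i)},X_{(i')})$. The conditional law of $R_1$ depends only on $X_{(i)}$, and that of $R_3$ only on $X_{(i')}$.

The uniform order statistics of ranks $i,i'$, centered and multiplied by $n^{1/2}$, tend in total variation to a nonsingular bivariate normal vector, by Stirling's formula and Scheffé's theorem. Their joint law and the product of their marginal laws are therefore mutually contiguous. The same then holds for $(R_1,R_3)$.

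So $R_1-R_3=O_p(1)$ remains true when $R_1$ and $R_3$ are made independent. By Lemma 3(a) there is a nonrandom $b$ with $R_1=b+O_p(1)$. By (12), $R_j=b+O_p(1)$ for all $j$. Hence

$$(T_j^1-b\xi_j^1)-(T_j-b\xi_j)=O_p(1),$$

and Lemma 3(b) gives (10). □

**4. The limit law.**

THEOREM 2 (*Limit laws of local statistics*). *Suppose Condition 1 holds, and let $T_n$ be local with values in $\mathbb R^d$. If, for some matrices $b_n$,*

$$(T_n(X)-b_nZ_n,\ Z_n,\ \Delta_n)\to_d(T,Z,\Delta), \tag{13}$$

*then $T_n(D)$ converges in distribution. Its limit law $\Lambda$ is given, for bounded continuous $G$, by*

$$\int G\,d\Lambda=\lim_{r\downarrow0}\frac1{r^k(\det I)^{1/2}}\,E\Big[G(T)\exp\Big\{\tfrac12\Delta^\top I^{-1}\Delta-\frac{|Z|^2}{2r^2}\Big\}\Big]. \tag{14}$$

*Conversely, if $T_n(D)\to_d\Lambda$, there are $b_n$ for which the left side of (13) is tight, and each of its limit points satisfies (14).*

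In words, one conditions on $Z=0$ and reweights by $\exp(\frac12\Delta^\top I^{-1}\Delta)$. For gamma $F$ in Case S and normal $F$ in Case R, $\Delta$ is a linear function of $Z$, and only the conditioning remains.

PROOF. The converse follows from Theorem 1 and from the direct part along subsequences. For the direct part, replace $T_n$ by $T_n-b_ns$. This is local and has the same value at $D$, so we may take $b_n=0$. By Theorem 1, $T_n(D)$ is tight. Let $G$ be bounded and Lipschitz.

Let $\varphi_r$ be the density of $rN$. For fixed $r>0$,

$$EG(T_n(Y_r))=\int E\big[G(T_n(g_t^{-1}X))\,\varphi_r(Z_n-t)\big]\,dt.$$

By (3), $Z_n-t=M_ts(g_t^{-1}X)$ for large $n$. So (4) and Le Cam's third lemma give the limit of the integrand for each $t$. The integrand is bounded by a constant times the density of $Z_n-rN$, which converges in $L^1$. Therefore

$$EG(T_n(Y_r))\to\Lambda_r(G):=\int E\big[G(T)\varphi_r(Z)e^{-t^\top\Delta-t^\top It/2}\big]\,dt. \tag{15}$$

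Each $\Lambda_r$ is a probability law. Integration in $t$ turns $\Lambda_r(G)$ into the expression under the limit in (14). The theorem will thus follow from

$$\lim_{r\downarrow0}\limsup_n|EG(T_n(D))-EG(T_n(Y_r))|=0.$$

It suffices to prove that the difference tends to $0$ when $r=r_n$ is any sequence tending to $0$. Write $Y=Y_{r_n}$.

Use (9) with $m=m_n\to\infty$. By Lemma 2(b) we may let $m_n$ grow so slowly that $m_nw_n=o(n)$ and the total variation distance between the laws of $D^{J_j}$ and $Y^{J_j}$ tends to $0$ uniformly in $j\le m_n$.

Given $Q(X)$, let $T_j'$ be independent copies of the pieces $T_j=T_j(X)$. Then $\sum(T_j-T_j')=O_p(1)$, and the law of this sum is unchanged when its terms are given independent random signs. For vectors $a_j$ in $\mathbb R^d$, the Paley–Zygmund inequality shows that $|\sum\pm a_j|^2\ge\frac12\sum|a_j|^2$ with probability at least $\frac1{12}$. Hence $\sum|T_j-T_j'|^2=O_p(1)$, and

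$$\frac1m\sum_jE\min(1,|T_j-T_j'|^2)\le E\min\Big(1,\frac1m\sum_j|T_j-T_j'|^2\Big)\to0.$$

So $T_j-T_j'=o_p(1)$ for some $j=j_n$.

The conditional law of $T_j$ given $Q$ depends only on the separators adjacent to $J_j$. By Lemma 3(b) there is a function $c$ of those separators such that $U=T_j-c$ satisfies $U(X)=o_p(1)$.

Now $U$ involves only $o(n)$ consecutive ranks. For each large $n$ it therefore omits either the lowest or the highest third of the ranks. Lemma 2(a) for these two fixed blocks gives $U(D)=o_p(1)$, and Lemma 2(b) then gives $U(Y)=o_p(1)$. On the other hand, $T_n(x)-U(x)$ is a function of $x^{J_j}$. Its laws at $D$ and at $Y$ are within $o(1)$ in total variation. Thus $EG(T_n(D))-EG(T_n(Y))\to0$. □

**5. Some consequences and variations.**

COROLLARY 1. *In Theorem 2, suppose $T=T^{(0)}+T^{(1)}$, where $(T^{(0)},Z,\Delta)$ is normal and $T^{(1)}$ is independent of it. Then*

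$$T_n(D)\to_dT-CZ,\qquad C=\operatorname{Cov}(T^{(0)},\Delta).$$

PROOF. By (2), the exponential weight in (15) translates $(T,Z)$ by $(-Ct,-t)$. So $\Lambda_r$ is the law of $T-C(Z-rN)$. □

COROLLARY 2 (*Convergence in supremum metrics*). *Suppose Condition 1 holds. Let $H$ be countable, and let $T_n$ take values in $\ell^\infty(H)$, its coordinates being local with a common $w_n$. If $(T_n(X),Z_n,\Delta_n)$ converges weakly to a tight Gaussian limit $(T,Z,\Delta)$, then $T_n(D)$ converges weakly in $\ell^\infty(H)$ to $T-\operatorname{Cov}(T,\Delta)Z$.*

PROOF. Corollary 1 gives the finite dimensional laws. Given these, weak convergence to a tight limit is equivalent to the following: for some semimetric $\rho$ making $H$ totally bounded, the supremum of the increments over pairs with $\rho<\delta_n$ is $o_p(1)$ whenever $\delta_n\to0$. See van der Vaart and Wellner (1996, Section 1.5).

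A supremum over countably many pairs is $o_p(1)$ if and only if this is true over every sequence of finite subsets. The increments over a finite set form a local statistic in a finite dimensional space with the maximum norm. So the $o_p$ form of Theorem 1 carries the criterion from $X$ to $D$. □

REMARK 1. In Theorem 2 the requirement $w=o(n)$ cannot be relaxed to $w\le\varepsilon n$ for any $\varepsilon>0$. In Case S let $F$ be exponential, and split the ranks into $m$ consecutive groups of nearly equal size. Let $T_n(x)$ be the sum of the fractional parts of the $m$ group totals. By Lemma 1, $T_n(X)$ tends to a sum of $m$ independent uniform variables, independent of $Z=\Delta$. So (14) is a continuous law. But $T_n(D)$ is always an integer.

REMARK 2. Theorems 1 and 2 also hold when $x_i$ replaces $x_{(i)}$ in (1). This covers statistics for trend or serial dependence, and overlapping $m$-spacings with $m=o(n)$. Read "index" for "rank" in the proofs. In Lemma 1 the conditional law of each missing value is then $F$ itself, and in Step 4 the maps $R_1,R_3$ are independent.

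## II. SPACINGS

**6. Darling's problem.** Darling (1953) asked for the limiting distributions of sums $\sum h_n(D_i)$ of functions of uniform spacings, and found both normal and nonnormal limits in examples. Pyke (1965) surveys the early sufficient conditions. Mirakhmedov (2024) gives recent ones for functions of $m$-tuples of uniform spacings.

The same statistics are used to test a Poisson process against other renewal processes, and their distribution under an alternative is that of Case S with nonexponential $F$. Here Shorack (1972, Theorem 6) requires a continuously differentiable $h$ with growth bounds. General theorems on estimated parameters, such as those of Randles (1982) and van der Vaart and Wellner (2007), control the oscillation of $h(x/\theta)$ in $\theta$. We need no such control.

Everything below holds in Case R as well. Let $\tau(y)=\max(-1,\min(y,1))$. Expectations of functions are taken at $X_1$.

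THEOREM 3 (*The central limit problem*). *Suppose Condition 1 holds. Let $h_n$ be arbitrary real Borel functions and let $\Lambda$ be a probability law. Then $\sum h_n(D_i)\to_d\Lambda$ if and only if there are row vectors $b_n$ such that $\tilde h_n=h_n-b_n\psi$ satisfies*

$$\sum\tilde h_n(X_i)\to_d\Lambda\qquad\text{and}\qquad n^{1/2}E[\tau(\tilde h_n)\ell]\to0. \tag{16}$$

*The laws $\Lambda$ that occur are exactly the infinitely divisible laws.*

The first condition in (16) is decided by the classical criteria for independent summands. For $\Lambda=N(0,1)$ it reads: $nP(|\tilde h_n|>\varepsilon)\to0$ for all $\varepsilon>0$, $nE\tau(\tilde h_n)\to0$ and $n\operatorname{Var}\tau(\tilde h_n)\to1$.

PROOF. We use the following classical facts; see Jacod and Shiryaev (2003, Chapter VII). Suppose that sums of $n$ independent copies of random vectors $U_n$ converge in law. Then $U_n\to_p0$, and the limit is infinitely divisible, with a Gaussian covariance $\Gamma$ and a Lévy measure $\nu$. With $\tau$ applied coordinatewise,

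$$n\operatorname{Cov}\tau(U_n)\to\Gamma+\int\tau(u)\tau(u)^\top\,\nu(du). \tag{17}$$

First suppose that $\sum h_n(X_i)$ is tight, and put $C_n=n^{1/2}E[\tau(h_n)\ell^\top]$. Take a subsequence along which $(\sum h_n(X_i),Z_n,\Delta_n)\to_d(T,Z,\Delta)$. Since $(Z,\Delta)$ is normal, $\nu$ is carried by the first axis. Thus $T$ has the form required in Corollary 1.

By (17), $n\operatorname{Var}\tau(h_n)$ is bounded and $n\operatorname{Cov}(\tau(h_n),\tau(n^{-1/2}\ell))\to C$. Since $\ell$ is square integrable, the Cauchy–Schwarz inequality lets us remove the second truncation. So along the subsequence

$$C_n\to C\qquad\text{and}\qquad\sum h_n(D_i)\to_dT-CZ. \tag{18}$$

Sufficiency of (16) follows on applying (18) to $\tilde h_n$, because $\sum\tilde h_n(D_i)=\sum h_n(D_i)$.

For necessity, Theorem 1 lets us subtract a linear function of $\psi$ so that $\sum h_n(X_i)$ is tight. Then put $\tilde h_n=h_n-n^{-1/2}C_n\psi$. Along each subsequence as above, $\sum\tilde h_n(X_i)\to_dT-CZ$, which has law $\Lambda$ by (18). By (2), the Gaussian part of $T-CZ$ is uncorrelated with $\Delta$. So (18), applied to $\tilde h_n$, gives the second part of (16).

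By (16), every limit is infinitely divisible. Conversely, let $\Lambda$ be infinitely divisible, and let $q_n$ be the quantile function of its $n$th convolution root. For an integer $M$, let $h_n(x)$ be $q_n$ evaluated at the fractional part of $MF(x)$, with $q_n(0)=0$. Then $\sum h_n(X_i)$ has law $\Lambda$. As $M\to\infty$, $\tau(h_n)$ tends weakly in $L^2(F)$ to a constant. Since $E\ell=0$, (16) holds with $b_n=0$ if $M=M_n$ is large enough. □

For $h\in L^2(F)$ write

$$h^\circ=h-Eh-E[h\ell^\top]\psi .$$

COROLLARY 3 (*A fixed function*). *Suppose Condition 1 holds, and let $h$ be any real Borel function.*

(a) *If $Eh^2<\infty$, then $n^{-1/2}\sum(h(D_i)-Eh)\to_dN(0,E(h^\circ)^2)$.*

(b) *If $Eh^2=\infty$, then for any constants $a_n$ and $\sigma_n>0$ the sequence $(\sum h(D_i)-a_n)/\sigma_n$ converges in law if and only if $(\sum h(X_i)-a_n)/\sigma_n$ does, and the limits agree.*

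PROOF. Part (a) follows from Corollary 1. For (b), let $h_n=(h-a_n/n)/\sigma_n$.

If $\sum h_n(D_i)$ is tight, Theorem 1 provides $b_n$ such that $(\sum(h-b_n\psi)(X_i)-a_n)/\sigma_n$ is tight. Every limit point in law of $(h-b_n\psi)(X_1)/(1+|b_n|)$ is nondegenerate. By the Kolmogorov–Rogozin inequality, a sum of $n$ copies of this variable falls in an interval of length $\rho n^{1/2}$ with probability $O(\rho+n^{-1/2})$. Hence $(1+|b_n|)n^{1/2}=O(\sigma_n)$, and $\sum h_n(X_i)$ is tight.

So under either hypothesis of (b), $\sum h_n(X_i)$ is tight. By (18) it remains to show that $C_n\to0$. We have $h_n(X_1)\to_p0$, which here forces $h_n\to0$ pointwise. The functions

$$n^{1/2}[\tau(h_n(x))-\tau(h_n(y))]$$

are bounded in $L^2(F\times F)$ by (17). For each $(x,y)$ they equal $n^{1/2}(h(x)-h(y))/\sigma_n$ when $n$ is large. Since $Eh^2=\infty$, Fatou's lemma gives $n^{1/2}/\sigma_n\to0$. The functions therefore tend to $0$ pointwise, and hence weakly. Integrating against $\ell(x)$ gives $C_n\to0$. □

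EXAMPLE 1. For uniform spacings and $h(x)=x^r$ with $r<-\frac12$, the limit is stable with index $-1/r$. The case $r=-1$ is Darling's. Thus the range $r>-1$ given for asymptotic normality in Example 5 of Shorack (1972) must be reduced to $r\ge-\frac12$, with norming $(n\log n)^{1/2}$ at the endpoint.

**7. Ordered spacings and the spacings process.** Let $c_{ni}$ be any constants and $h$ any Borel function, and consider Shorack's statistic $L_n(D)$, where

$$L_n(x)=n^{-1}\sum c_{ni}h(x_{(i)}).$$

By Corollary 1, an expansion for the independent sample,

$$(L_n(X)-\mu_n)/\sigma_n=n^{-1/2}\sum u(X_i)+o_p(1),\qquad Eu=0,\quad Eu^2<\infty, \tag{19}$$

implies $(L_n(D)-\mu_n)/\sigma_n\to_dN(0,E(u^\circ)^2)$. Under Condition 1 nothing further has to be checked.

EXAMPLE 2. Let $c_{ni}=c(i/n)$, where $c$ is continuously differentiable on $[0,1]$, and let $h$ be any function in $L^2(F)$. Then $L_n(X)=n^{-1}\sum c(\mathbb F_n(X_i))h(X_i)$, where $\mathbb F_n$ is the empirical df. Expand $c$ about $F(X_i)$ and project the resulting $V$-statistic. This gives (19) with $\sigma_n=n^{-1/2}$, $\mu_n=\mu=\int c(F)h\,dF$ and

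$$u(x)=c(F(x))h(x)-\mu+\int c'(F(y))h(y)\big(1\{x\le y\}-F(y)\big)\,dF(y).$$

So $L_n(D)$ is asymptotically normal under every $F$ satisfying Condition 1, even if $h$ is unbounded on every interval.

THEOREM 4 (*Convergence of the spacings process*). *Suppose Condition 1 holds. Let $H$ be a countable class of Borel functions in $L^2(F)$, with $\sup_{h\in H}|h^\circ(x)|<\infty$ for each $x$. Then the process*

$$n^{-1/2}\sum(h(D_i)-Eh),\qquad h\in H,$$

*converges weakly in $\ell^\infty(H)$ to a tight limit if and only if $\{h^\circ:h\in H\}$ is a Donsker class for $F$.*

PROOF. The process equals $T_n(D)$, where $T_n(x)=(n^{-1/2}\sum h^\circ(x_i))_{h\in H}$. By (2), $E[h^\circ\ell]=0$. So the finite dimensional laws of $T_n(D)$ and $T_n(X)$ have the same Gaussian limits. Sufficiency is Corollary 2.

Suppose that $T_n(D)$ converges. The criterion used in Corollary 2 then holds at $D$ with $\rho(h_1,h_2)^2=E(h_1^\circ-h_2^\circ)^2$; see van der Vaart and Wellner (1996, Example 1.5.10). Let $\delta_n\to0$, and let $U_n$ be the vector of increments of $T_n$ over any finite set of pairs with $\rho<\delta_n$. Theorem 1 gives $U_n(X)-b_nZ_n=o_p(1)$ in the maximum norm.

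Take a coordinate at which the row of $b_n$ is longest. That coordinate of $U_n(X)$ has mean $0$ and variance at most $\delta_n^2$. Since $Z_n$ has a nonsingular normal limit, the row tends to $0$. Thus $U_n(X)=o_p(1)$, and the criterion holds at $X$. □

**8. The necessity of finite Fisher information.** The last theorem identifies the laws $F$ for which square integrability of $h$ is enough, as it is for uniform spacings. Its proof uses the description of Fisher information by duality, as in Huber (1964).

THEOREM 5. *Suppose only that $\psi(X_1)$ has a finite nonsingular covariance matrix. In Case S this means $0<\operatorname{Var}X_1<\infty$. Put $K_n(h)=n^{-1/2}\sum(h(D_i)-Eh)$. The following are equivalent.*

(a) *Condition 1 holds.*

(b) *$K_n(h)$ has a normal limit, possibly degenerate, for every Borel $h$ with $Eh^2<\infty$.*

(c) *$K_n(h)=O_p(1)$ for every such $h$.*

*In particular, the conclusion of Theorem 1 fails for every such $F$ that violates Condition 1.*

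PROOF. Corollary 3 shows that (a) implies (b), and (b) implies (c). The conclusion of Theorem 1 also implies (c). Assume (c).

For smooth $h$ with compact support in the sample space, Taylor's formula gives

$$K_n(h)=n^{-1/2}\sum(h(X_i)-Eh)-Z_n^\top\int vh'\,dF+o_p(1). \tag{20}$$

Let $\mathcal B$ be a Banach space of functions, continuously embedded in $L^2(F)$, on which each linear map $K_n$ is continuous in probability. Apply the Banach–Steinhaus theorem for maps into a topological vector space (Rudin (1991), Theorem 2.6). By (c), the family $\{K_n(h):n\ge3,\ \|h\|_{\mathcal B}\le1\}$ is bounded in probability. Since $Z_n$ has a nonsingular normal limit, (20) gives

$$\Big|\int vh'\,dF\Big|\le C\|h\|_{\mathcal B} \tag{21}$$

for all smooth compactly supported $h$ in $\mathcal B$. We use (21) three times. Let $v_1$ be the first coordinate of $v$.

First let $\mathcal B$ consist of the continuous functions vanishing at the ends of the sample space, with the supremum norm. Then the distributional derivative of the measure $v_1\,dF$ is a finite measure. So $F$ has a density $f$, and $v_1f$ is bounded.

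Each $D_i$ is a nonconstant real analytic function of $X$ on a connected open set of full measure. Its gradient is nonzero a.e., so $D_i$ has a density. We may therefore next take $\mathcal B=L^2(dx/v_1(x))$. Now (21) shows that $(v_1f)'$ is locally square integrable. So $f$ may be taken locally absolutely continuous.

Finally take $\mathcal B=L^2(F)$, its members being set equal to $0$ off the open set $\{f>0\}$. Each $K_n$ is again continuous, since $D_i$ has a density. For smooth $h$ with compact support in $\{f>0\}$, (21) reads

$$\Big|\int h\ell\,dF\Big|\le C(Eh^2)^{1/2}.$$

Hence $E|\ell|^2<\infty$, which is (a). □
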